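# Practice makes perfect, up to a point: layer imbalance decides when repeating tasks cures forgetting

Claude

*Autonomous unpublished manuscript*

## Abstract

A linear model that keeps revisiting mutually consistent tasks eventually fits all of them. Whether this remains true for a network that learns its features by plain gradient flow has been open. We settle the question for two-layer linear networks with one output and width at least the input dimension. The answer depends on one conserved number, the *spread* $s$ of the imbalance between the layers, and not on the scale of the initialization. On well-conditioned data, cycling through $T$ tasks always succeeds when $T\lesssim 1/s$, however far the kernel moves. When $T\gtrsim 1+1/s$, it can lock onto an attracting cycle that is worse than predicting zero. For Gaussian weights of width $h$ in dimension $d$, the threshold is of order $(1+\sigma_a^2/\sigma_w^2)\sqrt{h/d}$, so both width and a small first layer protect against forgetting. We also show that correctly labeled examples, suitably chosen and ordered, can steer almost every initialization to almost any predictor. A local form of this result gives permanent forgetting in two-layer ReLU networks.

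## 1 Introduction

Training a network on a new task degrades its performance on earlier ones [1]. The simplest remedy is to let the tasks come back, and in experiments knowledge does accumulate when they do [2]. The theory of this remedy depends on whether the features are fixed or learned.

**Fixed features.** Suppose one teacher labels every task and each task is trained to convergence. A linear model then projects orthogonally onto the solutions of the current task. Evron et al. [3] used this to prove that forgetting vanishes in cyclic and in random order, for any number of tasks. Later work sharpened the rates [4–6]. The same picture describes networks whose Neural Tangent Kernel (NTK) stays frozen [7].

**Learned features.** When the kernel moves, each task is fitted in a geometry shaped by its predecessors, and there is no evident distance to the teacher that must shrink. Does repetition still cure forgetting? Linear networks isolate this question. At the widths we study, joint training on all tasks always succeeds, so any failure is caused by training in sequence.

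**Our contributions.** Our starting point is the analysis of Kunin et al. [9]. They showed that the conserved imbalance between layers selects the surface on which parameters move, that its sign changes the topology of this surface, and that a single neuron follows a time-warped mirror flow on it. They considered one task. The imbalance also survives every change of task, and we show that it governs the long-run outcome of continual learning.

- For one hidden neuron, repetition is guaranteed to succeed exactly when the initialization is upstream (Section 3).
- For wide networks, we determine up to absolute constants how many well-conditioned recurring tasks can be tolerated. We also show that random order removes the dependence on the number of tasks, and that the choice and order of examples give essentially complete control of the predictor (Section 4).
- For ReLU networks, we construct periodic forgetting at almost every initialization (Section 5).

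**Notation.** The network is $f(x;\theta)=a^\top Wx$ with $a\in\mathbb R^h$ and $W\in\mathbb R^{h\times d}$. Its predictor is $\beta=W^\top a$. There are $T$ tasks $(X_j,y_j)$, with $y_j=X_j\beta_*$ for a teacher $\beta_*$. We write $e=\beta-\beta_*$, and $\mathcal S$ for the affine set of predictors that fit all tasks. To *train* on task $j$ is to run
$$\dot a=-Wg,\qquad \dot W=-ag^\top,\qquad g=X_j^\top X_je \tag{1}$$
until convergence. Layer-specific learning rates can be absorbed by rescaling $a$ and $W$. Along (1),
$$\dot\beta=-Mg,\qquad M=\|a\|^2I_d+W^\top W,$$
and the imbalance $\Delta=aa^\top-WW^\top$ is constant [11].

*Cyclic order* repeats the pass $1,\dots,T$. *Random order* draws tasks independently and uniformly. Rescaling a task does not change the result of training on it, so we take $\|X_j\|=1$. Let $\kappa\ge1$ be such that all nonzero singular values of all $X_j$ are at least $1/\kappa$. Tasks with one example have $\kappa=1$. Let $\gamma\le1$ be the least nonzero eigenvalue of $\frac1T\sum_jX_j^\top X_j$. The symbols $\lesssim$ and $\asymp$ hide absolute constants only.

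## 2 Related Work

**Recurring tasks.** The guarantees in [3–6] rest on projections in a fixed Euclidean geometry. The closest work on networks is that of Schliserman et al. [8]. They study homogeneous models through projections in parameter space, which describe weakly regularized training. They obtain local convergence and show that global convergence can fail in that model. We study unregularized gradient flow, which is not such a projection. Our guarantee is global and comes with a matching obstruction.

**Imbalance.** The spectrum of $\Delta$ gives convergence rates on a single task [12]. When $\Delta$ is a multiple of the identity and the inputs are whitened, the dynamics can be solved exactly, and these solutions have been applied to task switches [13]. In that setting each task determines the predictor by itself. Here each task constrains only part of it, and the unequal eigenvalues of $\Delta$ are what matter.

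**Mirror flows.** Azulay et al. [10] introduced the time-warped mirror flow of a single neuron, which was extended in [9, 15]. Training under a mirror flow performs a Bregman projection, and cyclic Bregman projections converge [14]. The case $s=0$ of our convergence theorem can be obtained by combining these facts. Generic initializations have $s>0$, and for them we introduce a Bregman divergence with a moving center. Lie brackets have been used to study mirror structure and conservation laws when the data are arbitrary [16, 17]. We compute them under the constraint that every label comes from one teacher.

**Width and order.** Width and the strength of feature learning affect forgetting in experiments and in scaling limits [18, 19]. Reordering clean data can also damage training in practice [20]. Our results give a solvable setting for both effects.

## 3 A Minimal Model of Forgetting with Recurring Tasks

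Consider the single neuron $f(x;\theta)=aw^\top x$ of [9, 10], with $d\ge2$ and conserved quantity $\delta=a^2-\|w\|^2$.

***Upstream.*** For $\delta>0$ the weight $a$ keeps its sign, say $a>0$. For every $\beta_*\in\mathcal S$,
$$\frac{d}{dt}\left(\tfrac13a^3-\beta_*^\top w\right)=-a\,\|X_je\|^2 .$$
The function on the left does not depend on $j$, so all tasks decrease the same potential.

***Balanced.*** For $\delta=0$ the surface of motion contains the origin. An example parallel to $w$, whose label has the opposite sign to the prediction, sends the parameters there. They never leave.

***Downstream.*** For $\delta<0$ the weight $a$ can cross zero. The network can then fit a new task by reversing all of its earlier predictions at once.

**Theorem 3.1.** *If $\delta>0$, then for any tasks with a common teacher, $\beta$ converges to a point of $\mathcal S$ in cyclic order, and almost surely in random order. If $\delta<0$, there are two orthogonal examples and an open set of initializations, some with imbalance $\delta$, from which the joint loss stays bounded away from zero in every order.*

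A linear model does not forget orthogonal examples at all. The proof is in Appendix A.

## 4 Wide Linear Networks

Put $Z=[a,W]$ and $J=\mathrm{diag}(1,-I_d)$, so that $\Delta=ZJZ^\top$. Equation (1) reads
$$\dot Z=-ZF(g),\qquad F(g)=\begin{bmatrix}0&g^\top\\ g&0\end{bmatrix}.$$
The matrix $F(g)$ generates a boost in the Lorentz group $G=SO_0(1,d)$. Whatever the tasks, the parameters therefore stay on the *leaf* $\{Z_0\Lambda:\Lambda\in G\}$ of the initialization.

**The spread.** The matrix $\Delta$ has at most one positive eigenvalue $\alpha$ and at most $d$ negative ones, $-\omega_1\le\dots\le-\omega_d$. Set any missing values to zero and define
$$m_i=\alpha+\omega_i,\qquad s=\frac{m_1}{m_d}-1 .$$
Throughout this section we assume $m_d>0$. This holds for almost every initialization when $h\ge d$. The $m_i$ are the eigenvalues of $M$ at the points of the leaf where $\beta=0$. An upstream neuron has $s=0$. Multiplying all weights by a constant leaves $s$ unchanged.

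**Theorem 4.1 (Few tasks).** *There are absolute constants $c_0,c_1>0$ such that the following hold for every teacher and every initialization with spread $s$.*

1. *If $s\kappa^2T\le c_0\sqrt\gamma$, then in cyclic order $\beta$ converges to a point of $\mathcal S$. After $n$ passes, its distance to $\mathcal S$ is $O\big((1-c_1\gamma/(\kappa^2T))^n\big)$.*
2. *If $s\kappa\le c_0\sqrt\gamma$, then in random order $\beta$ almost surely converges to a point of $\mathcal S$. After $n$ tasks, its distance to $\mathcal S$ is $O\big((1-c_1\gamma)^n\big)$.*

The prefactors may depend on the instance and on the sampled order. The conditions and rates do not involve the size of the weights or of the teacher, so they cover arbitrarily rich learning.

The product $sT$ has a simple origin. A pass that moves $\beta$ a total distance $\ell$ in $T$ steps dissipates at least about $\ell^2/T$ of a potential. Unequal $m_i$ can restore about $s\ell^2$. The next theorem shows that this gain can be realized and sustained.

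**Theorem 4.2 (Many tasks).** *There is an absolute constant $C_0$ with the following property. Let $d\ge3$, fix a leaf with $s>0$, and let $T\ge C_0(1+1/s)$. There are a teacher, $T$ single-example tasks with $\gamma\ge\frac14$, and an open set of parameters meeting the leaf, from which the predictions in cyclic order converge to a cycle. The joint loss on this cycle always exceeds that of the zero predictor.*

Thus, for single examples with $\gamma\ge\frac14$ and small $s$, the critical number of tasks is $\Theta(1/s)$. The cycle is a resonance. The tasks turn the error around the teacher, and each full turn rotates the hidden representation by half a turn. This brings the unequal $m_i$ back into the same position, so their effect accumulates.

**Steering by correct labels.** When $s=0$, no sequence of correctly labeled tasks can increase $\|e\|$ by more than an absolute factor (Lemma B.2). Generic networks have no such protection.

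**Theorem 4.3.** *Let $d\ge5$ and $m_1>\dots>m_d>0$. Fix any teacher $\beta_*\ne0$. Let $\theta_0,\theta_1$ be two points of the leaf whose predictors lie off the line $\mathbb R\beta_*$. Then training on some finite sequence of single examples, all labeled by $\beta_*$, takes $\theta_0$ exactly to $\theta_1$.*

The spectral hypothesis holds for almost every initialization when $h>d$. Every predictor occurs on the leaf, because it can be reached by training on a full-rank task. Going from $\theta_0$ to $\theta_1$ and back therefore gives a cyclic order that returns to the initialization after each pass, and visits any prescribed predictor off the line $\mathbb R\beta_*$ on the way.

**Random initializations.** The three theorems combine into a law for width and relative scale.

**Corollary 4.4.** *Let $a$ and $W$ have independent centered Gaussian entries of variances $\sigma_a^2,\sigma_w^2>0$. Let $d$ and $h/d$ exceed a sufficiently large constant, and put*
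$$T_*=\Big(1+\frac{\sigma_a^2}{\sigma_w^2}\Big)\sqrt{\frac hd}.$$
*There are absolute constants $c_2,C_2>0$ such that, with probability $1-O(1/d)$, the following hold for single-example tasks with $\gamma\ge\frac14$.*

1. *For any $T\le c_2T_*$ tasks with a common teacher, cyclic order converges to a joint solution. This remains true after any earlier training.*
2. *For each $T\ge C_2T_*$, there are $T$ tasks and a finite list of earlier examples, all with one teacher, after which cyclic order falls into the attracting cycle of Theorem 4.2.*

The proofs are in Appendix B.

## 5 Piecewise Linear Networks

Now let $f(x;\theta)=a^\top\max(Wx,0)$. Near an input that lies on no activation boundary, this network trains exactly like the linear network of its active neurons. The proof of Theorem 4.3 needs only inputs from such a neighborhood.

**Theorem 5.1.** *Let $d\ge5$ and $h\ge2d+1$. For almost every $\theta_0$ there are a teacher network of the same architecture, arbitrarily close to $\theta_0$, and finitely many examples labeled by it, such that cyclic order returns to $\theta_0$ after every pass and never fits all the examples.*

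The proof is in Appendix C. The statement holds at every overall scale. The guarantee for a frozen NTK therefore does not hold uniformly over data sets at any such finite width.

## 6 Conclusion

Repetition cures forgetting in a linear network as long as the number of well-conditioned tasks is small compared with the inverse spread of its imbalance. Beyond that point it can fail permanently and stably. Feature learning alone is harmless, since $s=0$ is safe at every scale.

**Limitations.** We treat two layers, one output, and gradient flow run to convergence. Finite steps and weight decay change $\Delta$. The failing tasks in Sections 4 and 5 are chosen with knowledge of the network. The cycles from Theorems 4.3 and 5.1 are not claimed to be attracting.

**Future work.** It remains to identify the analogue of the spread for deeper networks and several outputs, and to decide whether random order can fail when $s$ is large but finite.

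## A Single-Neuron Linear Network

**Proof of Theorem 3.1.** If $\delta>0$, then all $m_i$ equal $\delta$. So $s=0$, and Theorem 4.1 applies to any tasks.

Let $\delta<0$. Take the first two coordinate vectors as inputs, both with label $\nu$, where $0<\nu<|\delta|/2$. Consider the open set
$$w_1>0>w_2,\qquad \min(w_1^2,w_2^2)>\max(\nu,a^2).$$
It contains the point $a=0$, $w=\sqrt{|\delta|/2}\,(1,-1,0,\dots,0)$, which has imbalance $\delta$.

Training on example $j$ changes only $a$ and $w_j$, and conserves $w_j^2-a^2>0$. So $w_j$ keeps its sign, and the residual decays at rate $a^2+w_j^2\ge w_j^2-a^2$. At convergence $aw_j=\nu$, which gives $w_j^2>\nu>a^2$. The parameters are thus in the same open set after each task. At all times $\beta_1\beta_2=a^2w_1w_2\le0$, so one of the two residuals has magnitude at least $\nu$. ∎

## B Wide Linear Networks

### B.1 Coordinates on a leaf

**Lemma B.1.** *If $m_d>0$, the leaf contains a point $Z^\circ$ with $Z^{\circ\top}Z^\circ=\mathrm{diag}(\alpha,\omega_1,\dots,\omega_d)$.*

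*Proof.* Call $v$ timelike if $v^\top Jv>0$. The group $G$ acts transitively on timelike lines.

Suppose $\alpha>0$, and let $u$ be a corresponding unit eigenvector of $\Delta$. Then $Z^\top u$ is timelike, so we may move along the leaf until $W^\top u=0$. Now $\alpha u=\Delta u=(a^\top u)a$, and hence $W^\top a=0$.

Suppose $\alpha=0$. Then $aa^\top\preceq WW^\top$, so $a=Wv$ for some $v$. The matrix $-\Delta=W(I-vv^\top)W^\top$ is positive semidefinite of rank $d$, which forces $\|v\|<1$. So $(1,-v)$ is a timelike vector in the kernel of $Z$, and we may move along the leaf until $a=0$.

In both cases, a rotation of $\mathbb R^d$ makes the columns of $W$ orthogonal with decreasing norms. All columns of $Z$ are then orthogonal, and their squared norms are read off from the spectrum of $\Delta$. ∎

Write $Z=Z^\circ\Lambda$ and $N=\mathrm{diag}(m_1,\dots,m_d)$, with
$$\Lambda=\begin{bmatrix}c&\psi^\top\\ z&L\end{bmatrix}.$$
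The Lorentz relations are
$$c^2=1+\|\psi\|^2=1+\|z\|^2,\qquad L^\top z=c\psi,\qquad L^\top L=I+\psi\psi^\top,$$
with $c\ge1$. They give
$$\beta=L^\top Nz,\qquad M=(z^\top Nz)I+L^\top NL,\qquad m_dc^2I\preceq M\preceq2m_1c^2I. \tag{2}$$
Let $Y_g$ be the vector field $\Lambda F(g)$ on $G$. Training follows $-Y_g$, and
$$Y_g\psi=cg,\qquad Y_gz=Lg,\qquad Y_gL=zg^\top,\qquad Y_g\beta=Mg. \tag{3}$$

During task $j$, put $\rho=\|X_je\|$. Then
$$e^\top g=\rho^2,\qquad \rho/\kappa\le\|g\|\le\rho,\qquad -\rho\dot\rho=g^\top Mg=\|\dot\theta\|^2. \tag{4}$$
By (2), $\rho$ decays exponentially. So $g$ is integrable in time, and $\Lambda$ converges in $G$ to a point that fits the task. The same argument shows that joint training succeeds.

For a single example $x$, the motion is along the curve $t\mapsto\Lambda\exp(tF(x))$. On this curve $x^\top e$ has derivative $x^\top Mx\ge m_d\|x\|^2$. Training ends at its unique zero.

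### B.2 A Bregman divergence with a moving center

In this subsection and the next, rescale so that $m_d=1$, and assume $s\le\frac12$. Let
$$\Phi(\psi)=\tfrac13(1+\|\psi\|^2)^{3/2}.$$
Up to normalization, this is the convex conjugate of the upstream potential of [9, 10]. Its gradient $c\psi$ is a diffeomorphism of $\mathbb R^d$, and its Hessian has eigenvalues in $[c,2c]$.

Put $\xi=L^\top(N-I)z$. Since $\|L\|=c$, equations (2) and (3) give
$$\beta=\nabla\Phi(\psi)+\xi,\qquad\|\xi\|\le sc\|\psi\|,\qquad\|\dot\xi\|\le2sc^2\|g\|. \tag{5}$$
Given $\beta_*\in\mathcal S$, define $\hat\psi$ by $\nabla\Phi(\hat\psi)=\beta_*-\xi$, and set
$$U=\Phi(\psi)-\Phi(\hat\psi)-\nabla\Phi(\hat\psi)^\top(\psi-\hat\psi),\qquad q=(1+\|\beta_*\|+\|e\|)^{1/2}.$$

**Lemma B.2.** *We have $c\lesssim q$, $\ \|\psi-\hat\psi\|\asymp\|e\|/q$, and $U\asymp\|e\|^2/q$. During training,*
$$\dot U=-c\rho^2+\dot\xi^\top(\psi-\hat\psi).$$

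*Proof.* Note that $e=\nabla\Phi(\psi)-\nabla\Phi(\hat\psi)$. Differentiating gives $\dot U=e^\top\dot\psi+\dot\xi^\top(\psi-\hat\psi)$. Since $\dot\psi=-cg$, this is the stated formula.

Let $D=\|\psi-\hat\psi\|$. Let $\bar c$ be the larger of the values of $(1+\|\cdot\|^2)^{1/2}$ at $\psi$ and $\hat\psi$. This function is convex and 1-Lipschitz, and $D\le2\bar c$. It is therefore at most $\bar c$ on the segment between the two points, and at least $\bar c/2$ on the quarter next to the maximizing endpoint. Integrating the Hessian along the segment gives
$$\|e\|\asymp\bar cD,\qquad U\asymp\bar cD^2.$$
From $c\le\bar c\le c+D$ and $D\le2\bar c$ we get $\bar c^2\asymp c^2+\bar cD$. By (5), $c^2\asymp1+\|\beta\|$. Hence $\bar c^2\asymp1+\|\beta\|+\|e\|\asymp q^2$. ∎

We will use the following fact twice. For any $k>0$, multiplying $t$ by $\lambda\ge1$ multiplies $t^2/\sqrt{k+t}$ by at least $\lambda^{3/2}$.

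- For fixed $\theta$, take $k=1+\|\beta\|$. Then $U$ attains a minimum $U_{\min}$ over $\beta_*\in\mathcal S$, and the minimizer satisfies $\|e\|\asymp\mathrm{dist}(\beta,\mathcal S)$.
- For fixed $\beta_*$, take $k=1+\|\beta_*\|$, and let a subscript $0$ denote values at a reference time. Then $U\le2U_0$ implies $\|e\|\lesssim\|e_0\|$. Consequently $q\lesssim q_0$ and $\|e\|/q\lesssim\|e_0\|/q_0$.

### B.3 Proving Theorem 4.1

Either hypothesis gives $s\le\frac12$ once $c_0\le\frac12$. Call a *round* one pass in cyclic order, or one task in random order. At the start of a round, choose $\beta_*\in\mathcal S$ to minimize $U$, and keep it fixed during the round. We may assume $U_0>0$.

**One task.** Suppose for now that $U\le2U_0$. From (2) and (4),
$$c\rho^2\ge c\|g\|^2\gtrsim\frac{\rho|\dot\rho|}{q_0},\qquad \|\dot\beta\|\lesssim c^2\|g\|\le\kappa|\dot\rho|. \tag{6}$$
Together with (5) and Lemma B.2, this gives absolute constants $K,k>0$ such that
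$$q_0\dot U\le\big(Ks\kappa\|e_0\|-2k\rho\big)\,|\dot\rho|.$$
So when $\rho$ has dropped by $\zeta$ since the start of a task, $U$ has changed by at most
$$\frac{Ks\kappa\|e_0\|\,\zeta-k\zeta^2}{q_0}. \tag{7}$$
For every $\zeta$, this is $\lesssim s^2\kappa^2U_0$. Under either hypothesis, the total increase during a round is therefore $\lesssim c_0^2U_0$. For small $c_0$ this is below $U_0/2$. By continuity, the assumption $U\le2U_0$ holds throughout the round.

**Cyclic order.** Let $\rho_j$ be the value of $\rho$ at the start of task $j$, and put $B=\sum_j\rho_j$. By (6), $\beta$ travels a distance $\lesssim\kappa B$ during the pass. Each $X_je$ vanishes at some time in the pass, so $\|X_je_0\|\lesssim\kappa B$ for every $j$. Averaging the squares gives
$$\|e_0\|\lesssim\mathrm{dist}(\beta_0,\mathcal S)\lesssim\frac{\kappa B}{\sqrt\gamma}.$$
Sum (7) with $\zeta=\rho_j$, and use $\sum_j\rho_j^2\ge B^2/T$. For an absolute constant $K'$ and small $c_0$, the pass decreases $U$ by at least
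$$\Big(\frac kT-\frac{K's\kappa^2}{\sqrt\gamma}\Big)\frac{B^2}{q_0}\ \ge\ \frac{kB^2}{2Tq_0}\ \gtrsim\ \frac{\gamma}{\kappa^2T}\,U_0 .$$
Minimizing again over $\beta_*$ can only decrease $U$ further. So $U_{\min}$ contracts geometrically.

**Random order.** Here $\rho_j=\|X_je_0\|$, and $\mathbb E\rho_j^2\gtrsim\gamma\|e_0\|^2$. By (7) and Cauchy–Schwarz, the expected decrease of $U$ is at least
$$\Big(k-\frac{K's\kappa}{\sqrt\gamma}\Big)\frac{\mathbb E\rho_j^2}{q_0}\gtrsim\gamma U_0.$$
Markov's inequality and the Borel–Cantelli lemma give almost sure geometric decay of $U_{\min}$, with a smaller absolute constant in the rate.

**Convergence of the predictor.** After $n$ rounds, let $U_n=U_{\min}$, $D_n=\mathrm{dist}(\beta_n,\mathcal S)$ and $R_n=1+\|\beta_n\|+D_n$. Then $D_n\asymp U_n^{1/2}R_n^{1/4}$. During the next round, $\beta$ stays within $O(D_n)$ of $\beta_n$. So $R_{n+1}-R_n\lesssim D_n$, and concavity gives
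$$R_{n+1}^{3/4}-R_n^{3/4}\lesssim U_n^{1/2}.$$
The right side is summable, so $R_n$ is bounded. Hence $D_n=O(U_n^{1/2})$, and $\beta$ converges to a point of $\mathcal S$ at the stated rate. ∎

### B.4 Proving Theorem 4.2

The argument is a discrete form of the subharmonic Melnikov method [21].

**Reduction to a plane.** Let all inputs lie in the range of a matrix $P\in\mathbb R^{d\times2}$ with orthonormal columns. Only $a$ and $WP$ move, and they obey (1) with $d=2$. At $Z^\circ$ this reduced network has predictor zero and $M=P^\top NP$. After a change of basis in the plane,
$$P^\top NP=\bar m\,\mathrm{diag}(1+\varepsilon,1-\varepsilon).$$
The plane of coordinates $1$ and $d$ has $\varepsilon=s/(2+s)$. Since $d\ge3$, some plane has $\varepsilon=0$: combine coordinate $2$ with a suitable mixture of coordinates $1$ and $d$. By continuity we can take
$$\varepsilon=\min\{\varepsilon_0,\ s/(2+s)\},$$
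where $\varepsilon_0$ is an absolute constant chosen below. Rescale so that $\bar m=1$, and work in $d=2$.

**The tasks.** Let $\beta_*=(b,0)$ with $b>0$ small, and put
$$T_0=\Big\lceil\frac{32\pi}{\sqrt3\,\varepsilon b}\Big\rceil,\qquad\tau=\frac\pi{T_0},\qquad x_j=(-\sin j\tau,\ \cos j\tau).$$
The tasks are $x_1,\dots,x_{T_0}$, labeled by $\beta_*$. They have $\gamma=\frac12$. The input $x_{j+T_0}=-x_j$ defines the same task as $x_j$.

For $T>T_0$, repeat each example consecutively either $\lfloor T/T_0\rfloor$ or $\lceil T/T_0\rceil$ times. This leaves the dynamics unchanged and keeps $\gamma\ge\frac14$. Since $b$ will be an absolute constant, $T_0\lesssim1+1/s$.

**Coordinates.** Let $R_\chi$ denote rotation by $\chi$, and write $v^\perp=R_{\pi/2}v$. Away from $z=0$, parameterize $G$ by $(r,\chi,\varphi)$, with $c=\cosh r$, $S=\sinh r$, $u=(\cos\varphi,\sin\varphi)$, and
$$z=S(\cos\chi,\sin\chi),\qquad \psi=Su,\qquad L=R_\chi\,\mathrm{diag}(c,1)R_\varphi^\top.$$
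Equations (2) and (3) become
$$\beta=S\big[c(1+\varepsilon\cos2\chi)\,u-\varepsilon\sin2\chi\;u^\perp\big],\qquad Y_g=(g^\top u)\,\partial_r+\frac{g^\top u^\perp}{S}\big(\partial_\chi+c\,\partial_\varphi\big).$$
Both are $\pi$-periodic in $\chi$, so we take $\chi$ modulo $\pi$. For constant $g$, the field $Y_g$ preserves the volume $S\,dr\,d\chi\,d\varphi$.

Let $\vartheta$ be the polar angle of $e$, and set
$$p=\tfrac12z^\top Nz=\tfrac12S^2(1+\varepsilon\cos2\chi),\qquad\text{so that}\qquad Y_gp=\beta^\top g.$$
When $\varepsilon=b=0$ we have $\vartheta=\varphi$. Hence, for small $\varepsilon$ and $b$, the triple $(p,\chi,\vartheta)$ is a coordinate system near $\{p=\frac32\}$.

**The return map.** Training on $x_j$ carries the surface $\vartheta=(j-1)\tau$ to the surface $\vartheta=j\tau$ along $Y_{x_j}$. By the implicit function theorem, this step is smooth in $(p,\chi,\vartheta,\tau,\varepsilon,b)$, and it is the identity at $\tau=0$. It is a one-step integration method for the field $Y_{e^\perp}$, with $\vartheta$ as the independent variable.

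Two passes advance $\vartheta$ by $2\pi$ and define a map
$$\mathcal P(p,\chi)=(p+A,\ \chi+H).$$
Gragg's theorem [22, §II.8] states that a smooth one-step method, run over a fixed interval, equals the exact flow plus $\tau$ times a smooth function plus $O(\tau^2)$. Apply it to the step together with its derivative in $(p,\chi)$. We obtain
$$\mathcal P=\mathcal P_0+\tau\mathcal P_1+O(\tau^2),\qquad A=A_0+\tau A_1+O(\tau^2),$$
in $C^1$ and uniformly in $(\varepsilon,b)$. Here $\mathcal P_0$ is the return map of $Y_{e^\perp}$ to $\{\vartheta=0\}$, and $\mathcal P_0,\mathcal P_1$ are smooth in $(p,\chi,\varepsilon,b)$.

The divergence of $Y_{e^\perp}$ is $\mathrm{tr}(R_{\pi/2}M)=0$, because $M$ is symmetric. So $\mathcal P_0$ preserves the flux form $\mu\,dp\,d\chi$, where $\mu>0$ is smooth in all four variables.

**Dissipation.** Let $\varepsilon=b=0$. Then $e$ is parallel to $\psi$, and each step projects $\psi$ orthogonally onto the next line. This multiplies $p$ by $\cos^2\tau$, and there are $2\pi/\tau$ steps. Along $Y_{e^\perp}$ we have $\dot\varphi=c^2$ and $\dot\chi=c$, where $c=\sqrt{1+2p}$. Therefore
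$$A_1=-2\pi p,\qquad H|_{\tau=0}=\frac{2\pi}{\sqrt{1+2p}},\qquad\mu=\sqrt{1+2p}. \tag{8}$$
The resonance $H=\pi$ occurs at $p=\frac32$.

**Gain.** Along $Y_{e^\perp}$ we have $\dot p=\beta_*^\top e^\perp$, so $A_0=0$ when $b=0$. When $\varepsilon=0$, the flow conserves $\Phi(\psi)-\beta_*^\top\psi$. Then $\psi$ traverses a closed level curve, and again $A_0=0$. Hence $A_0=\varepsilon b\,\Gamma$ for a smooth function $\Gamma$.

To evaluate $\Gamma$, put $n=e^\perp/\|e\|$, so that $\dot\vartheta=n^\top Mn$. Then
$$\partial_bA_0\big|_{b=0}=-\int_0^{2\pi}\sin\vartheta\ \frac{\|\beta\|}{n^\top Mn}\,d\vartheta ,$$
where the integral follows the orbit with $b=0$, on which $p$ is constant.

Take $p=\frac32$, and write $C$ for the value of $\cos2\chi$ along the orbit. Up to $O(\varepsilon^2)$,
$$S=\sqrt3\,\big(1-\tfrac12\varepsilon C\big),\qquad c=2\big(1-\tfrac38\varepsilon C\big),\qquad\|\beta\|=Sc\,(1+\varepsilon C),\qquad n^\top Mn=4-\varepsilon C.$$
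The last equality uses $M=2pI+L^\top NL$ and $n=u^\perp+O(\varepsilon)$, together with the fact that $u^\perp$ is an eigenvector of $M$ at $\varepsilon=0$. Thus
$$\frac{\|\beta\|}{n^\top Mn}=\frac{\sqrt3}2\Big(1+\frac38\varepsilon C\Big)+O(\varepsilon^2).$$
On the orbit starting at angle $\chi$, we have $C=\cos(2\chi+\vartheta)+O(\varepsilon)$. Integrating gives
$$\Gamma\big(\tfrac32,\chi\big)\Big|_{\varepsilon=b=0}=\frac{3\sqrt3\,\pi}{16}\sin2\chi. \tag{9}$$

**A fixed point.** As $(\varepsilon,b)\to0$, we have $\tau/(\varepsilon b)\to\sqrt3/32$. So the pair $\big(A/(\varepsilon b),\,H-\pi\big)$ converges in $C^1$ to
$$\Big(\Gamma|_{\varepsilon=b=0}-\frac{\sqrt3\,\pi}{16}\,p,\ \ \frac{2\pi}{\sqrt{1+2p}}-\pi\Big).$$
By (9), this limit vanishes at $(p,\chi)=(\frac32,\frac\pi{12})$. Its Jacobian there has the form
$$\begin{bmatrix}*&9\pi/16\\-\pi/4&0\end{bmatrix},$$
which is invertible. For all small $\varepsilon,b>0$, the map $\mathcal P$ therefore has a nearby fixed point modulo $\pi$.

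**Attraction.** The function $(\mu\circ\mathcal P/\mu)\det D\mathcal P$ equals $1$ at $\tau=0$, for all small $\varepsilon$ and $b$. It therefore has the form $1+\tau\mathcal J+O(\tau^2)$, with $\mathcal J$ continuous. At $\varepsilon=b=0$, equation (8) gives
$$\mathcal J=\frac{\partial_p(\mu A_1)}{\mu}\le-2\pi.$$
At the fixed point $\mu\circ\mathcal P=\mu$. So $\det D\mathcal P<1$ there, for small $\varepsilon$ and $b$.

Next, $\partial_pA=O(\varepsilon b)$. Also $\partial_\chi H=O(\varepsilon)$, because $H$ does not depend on $\chi$ when $\varepsilon=0$. The discriminant of $D\mathcal P$ at the fixed point is thus
$$(\partial_pA-\partial_\chi H)^2+4\,\partial_\chi A\,\partial_pH=O(\varepsilon^2)-\Big(\frac{9\pi^2}{16}+o(1)\Big)\varepsilon b.$$
Fix $b$ small, and then choose $\varepsilon_0$ so that this is negative for $\varepsilon\le\varepsilon_0$. The eigenvalues are then complex conjugates with product less than one. The fixed point is attracting.

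Along the cycle, $\|e\|$ is close to $2\sqrt3$, while $\|\beta_*\|=b<1$. Since $\gamma\ge\frac14$, the joint loss exceeds that of the zero predictor.

**Openness.** The reduced predictions depend only on the Gram matrix $Q$ of $[a,WP]$, which evolves autonomously. The three eigenvalues of $JQ$ are simple, because the reduced $m_1,m_2$ are positive and distinct. So $N$ and $\Lambda$ can be chosen to vary continuously with $Q$. An attracting fixed point persists under small $C^1$ perturbations, with a common neighborhood in its basin. The conclusion therefore holds on an open set of the full parameter space. ∎

### B.5 Proving Theorem 4.3

Let $\mathcal O=\{\Lambda\in G:\beta\notin\mathbb R\beta_*\}$. By (2) and (3), $\beta$ is a submersion. So the complement of $\mathcal O$ is a closed submanifold of codimension $d-1\ge2$, and $\mathcal O$ is open, dense and connected. On $\mathcal O$, the vectors $\beta$ and $e$ are linearly independent.

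Write $E\subset\mathbb R^d$ for the orthogonal complement of $e$, and consider the distribution $\mathcal D=\{Y_g:g\in E\}$.

**Lemma B.3.** *Under the hypotheses of Theorem 4.3, the iterated brackets of $\mathcal D$ span the tangent space at every point of $\mathcal O$.*

*Proof.* For a skew matrix $\Omega$, let $V_\Omega$ be the field $\Lambda\,\mathrm{diag}(0,\Omega)$. The fields $Y_g$ and $V_\Omega$ span the tangent space. With $g\wedge k=gk^\top-kg^\top$ and constant coefficients,
$$[Y_g,Y_k]=V_{g\wedge k},\qquad[V_\Omega,Y_k]=Y_{\Omega k},\qquad V_\Omega\beta=-\Omega\beta.$$

Now let $g,k$ be functions with values in $E$. Then
$$[Y_g,Y_k]=V_{g\wedge k}+Y_{Y_gk-Y_kg}.$$
Differentiating $k^\top e=0$ gives $(Y_gk)^\top e=-k^\top Mg$. This is symmetric in $g$ and $k$, so the last term lies in $\mathcal D$. The first brackets therefore add all $V_\Omega$ with $\Omega e=0$. Together with $\mathcal D$, they span the kernel of the map
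$$\Pi(Y_g+V_\Omega)=(g^\top e,\ \Omega e)\in\mathbb R\oplus E.$$

Next take functions $\Omega,k$ with $\Omega e=0$ and $k^\top e=0$. Then
$$[V_\Omega,Y_k]=Y_{\Omega k+V_\Omega k}-V_{Y_k\Omega}.$$
Differentiating the two constraints gives
$$\Pi\,[V_\Omega,Y_k]=\big(k^\top\Omega\beta,\ \Omega Mk\big).$$
It remains to show that these vectors span $\mathbb R\oplus E$.

Suppose a nonzero pair $(\lambda,v)\in\mathbb R\oplus E$ is orthogonal to all of them. Let $\beta'\ne0$ be the projection of $\beta$ to $E$, and let $M'\succ0$ be the compression of $M$ to $E$. Then
$$\lambda\,k\wedge\beta'+v\wedge M'k=0\qquad\text{for all }k\in E.$$
If $\lambda=0$, this forces $v=0$. So we may take $\lambda=1$. The exterior product with $v$ gives $k\wedge\beta'\wedge v=0$ for all $k$. As $\dim E\ge3$, we get $v=t\beta'$ for some $t$.

It follows that the symmetric operator $I-tM'$ has range in $\mathbb R\beta'$. So $t\neq0$, and $M'k=k/t$ whenever $k$ is orthogonal to both $e$ and $\beta$. On this $(d-2)$-dimensional space, $Mk-k/t$ is a multiple of $e$. It therefore vanishes on a subspace of dimension at least $d-3\ge2$.

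For $k$ in that subspace, $a^\top Wk=0$ and $W^\top Wk=(1/t-\|a\|^2)k$. The vectors $(0,k)$ thus lie in one eigenspace of $JZ^\top Z$. But this matrix is similar to $\mathrm{diag}(\alpha,-\omega_1,\dots,-\omega_d)$, whose entries are distinct. This is a contradiction. ∎

**Lemma B.4.** *Let $\mathcal O'\subset\mathcal O$ be open and connected. Let $g_1,\dots,g_d:\mathcal O'\to\mathbb R^d$ be smooth and span $E$ at each point. Then any point of $\mathcal O'$ can be taken to any other by training on finitely many correctly labeled examples. The trajectory can be kept in $\mathcal O'$, and the inputs can be kept arbitrarily close to values of the $g_i$.*

*Proof.* Fix $g=g_i$ and a point $\Lambda$. For small $t$, we seek an input $x=g+\nu e$ such that
$$x^\top e\big(\Lambda\exp(tF(x))\big)=0.$$
At $t=0$, the left side is $\nu\|e\|^2$. The implicit function theorem gives a smooth solution $\nu(\Lambda,t)=O(t)$.

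By Appendix B.1, training on $(x,x^\top\beta_*)$ takes $\Lambda$ to
$$\Lambda\exp(tF(x))=\Lambda+tY_g+O(t^2).$$
This holds for either sign of $t$. If $x=0$, the step is omitted. Repeating the step $n$ times with $t/n$ in place of $t$ is an Euler scheme. It converges to the flow of $Y_g$ for time $t$, uniformly on compact sets.

We now use two standard facts about vector fields whose brackets span every tangent space of a connected manifold [23, Chapters 5 and 8]. By the Chow–Rashevskii theorem, any two points are joined by a finite concatenation of their flows, with times of either sign. By Krener's argument, from any starting point some concatenation has an end point that is a local diffeomorphism as a function of the durations.

By Lemma B.3, both facts apply to the fields $Y_{g_i}$. Follow a concatenation of the second kind by a fixed one of the first kind that leads to the target. This maps a small closed ball of durations diffeomorphically onto a neighborhood of the target, and maps its center to the target. The Euler approximations are continuous in the durations and converge uniformly on the ball. By Brouwer's fixed point theorem, their images contain the target for large $n$. ∎

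Theorem 4.3 is the case $\mathcal O'=\mathcal O$, with $g_i$ the projection of the $i$-th coordinate vector onto $E$. ∎

When $h>d$, the determinant and the discriminant of $JZ^\top Z$ are nonzero polynomials in $Z$. So $m_1>\dots>m_d>0$ for almost every $Z$, as claimed in Section 4.

### B.6 Proving Corollary 4.4

We first show that $s\asymp1/T_*$. Write $\Delta=\Xi\,\mathrm{diag}(\sigma_a^2,-\sigma_w^2I_d)\,\Xi^\top$, where $\Xi$ is a standard Gaussian $h\times(d+1)$ matrix. With probability at least $1-2e^{-d/2}$, all singular values of $\Xi$ lie within $3\sqrt d$ of $\sqrt h$ [24].

Ostrowski's theorem [25, §4.5] says that a congruence multiplies each ordered eigenvalue by a factor between the extreme squared singular values. Hence
$$\alpha=\sigma_a^2\big(h+O(\sqrt{dh})\big),\qquad\omega_i=\sigma_w^2\big(h+O(\sqrt{dh})\big).$$
This gives $s\lesssim1/T_*$.

For the reverse bound, let $\lambda_1\ge\dots\ge\lambda_d$ be the eigenvalues of $K=W^\top W/\sigma_w^2$. Interlacing gives $\omega_1-\omega_d\ge\sigma_w^2(\lambda_2-\lambda_d)$. The sum of the squared off-diagonal entries of $K$ has mean $d(d-1)h$ and variance $O(d^2h^2+d^3h)$. By Chebyshev's inequality, with probability $1-O(1/d)$,
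$$\tfrac12d(d-1)h\ \le\ \|K-\lambda_dI\|_F^2\ \le\ O(dh)+d(\lambda_2-\lambda_d)^2.$$
For large $d$, this gives $\lambda_2-\lambda_d\gtrsim\sqrt{dh}$, and so $s\gtrsim1/T_*$.

Part 1 now follows from Theorem 4.1, because earlier training does not change $s$.

For part 2, take the teacher and tasks of Theorem 4.2. Rotations of $\mathbb R^d$ preserve the leaf, and $\beta_0\ne0$ almost surely. So we may rotate the construction until $\beta_0\notin\mathbb R\beta_*$. The basin of the cycle is open in the leaf and therefore meets $\mathcal O$. Theorem 4.3 steers the initialization into it. ∎

## C Piecewise Linear Networks

**Proof of Theorem 5.1.** For almost every $\theta_0$, all rows of $W$ are nonzero. In addition, every set of at least $d+1$ neurons forms a linear network with nonzero predictor and $m_1>\dots>m_d>0$.

Choose an input $\bar x$ on no activation boundary. After replacing $\bar x$ by $-\bar x$ if necessary, at least $d+1$ neurons are active. Let $(a,W)$ now denote these neurons, and let $\beta_0=W^\top a$. For parameters near $\theta_0$ and inputs in a small ball $\mathcal B$ around $\bar x$, the activation pattern is fixed. The active neurons follow (1), and the others do not move.

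Choose a small vector $e_0\ne0$ that is orthogonal to $\bar x$ and not parallel to $\beta_0$. Define the teacher network by replacing $W$ with $W-ae_0^\top/\|a\|^2$. On $\mathcal B$ it computes the linear function $\beta_*=\beta_0-e_0$. Also $\beta_*\ne0$ and $\beta_0\notin\mathbb R\beta_*$.

Take a basis $v_1,\dots,v_d$ of $\mathbb R^d$ consisting of vectors very close to $\bar x$, and let $g_i$ be the projection of $v_i$ onto $E$. The $g_i$ span $E$. Since $\bar x\perp e_0$, they stay in a compact subset of the interior of $\mathcal B$ on a small connected neighborhood $\mathcal O'\subset\mathcal O$ of the initial point.

By Lemma B.4, examples from $\mathcal B$ take $\theta_0$ to a point of $\mathcal O'$ with a different predictor, and then back to $\theta_0$. Cyclic order on these examples is periodic and not constant. A point that fits all of them would never move again, so the cycle contains no such point. ∎
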